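\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A One-Step Proof of the Reani--Merhav Bound for Scalar Source Codes with Decoder Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the upper bound of Reani and Merhav on the generalized capacity of fixed-rate scalar Wyner--Ziv coding. As in the original theorem, the alphabets are finite, the source and the side-information channel are arbitrary, and information is measured using $Q(t)=t^{1-\alpha}$, $1<\alpha<2$. The original proof applies H\"older's inequality in each cell of the encoder and then combines the cells by Jensen's inequality. We show that H\"older's inequality alone suffices, with no decomposition into cells, because a suitable posterior-to-prior ratio has mean at most the number of codewords. The argument takes two displayed formulas and also covers randomized encoders.
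\end{abstract}

\section{Introduction}
In the Wyner--Ziv (WZ) problem \cite{WZ}, a source is compressed for a decoder that observes correlated side information. The WZ rate-distortion function describes long block codes, and it can be a loose bound for codes that act on one symbol at a time. Ziv and Zakai \cite{ZZ} showed that better bounds for short codes may be obtained by using other convex functions in place of the negative logarithm in the mutual information. Power functions were studied in this role, for joint source-channel coding, in \cite{TZI}. Reani and Merhav \cite{RM} brought the method to scalar WZ coding, where it leads to a generalized capacity defined by a maximization over all encoders. Their main theorem \cite[Theorem 1]{RM} bounds this capacity in closed form, and their distortion bounds for large alphabets rest on it.

The proof in \cite{RM}, which is the only one we know of in the literature, has two stages. H\"older's inequality is applied separately in every cell of the encoder, and the resulting terms are merged by Jensen's inequality. Each stage has a counterpart elsewhere. The first is an instance of an earlier inequality of Hayashi \cite[Section IV, Eq.~(16)]{Hayashi}, which is exactly the theorem for an encoder with one codeword. The second is a weak chain rule, of the kind proved for conditional R\'enyi entropy by Fehr and Berens \cite{FB}. Assembling the theorem from these tools therefore leads to the same two stages.

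In this paper, we remove the second stage, together with the decomposition that makes it necessary. Hayashi applies H\"older's inequality to the channel likelihood and a ratio whose mean is $1$. We observe that, for an encoder with $M$ codewords, the corresponding ratio has mean at most $M$. His argument then gives the entire theorem at once.

The way H\"older's inequality is used is thus due to \cite{Hayashi}. It also underlies a variational formula for Sibson's information in \cite[Theorem 5.4]{EGI}. The idea of paying one unit for each possible value of a message is familiar too, for example from bounds on max-information by description length \cite{Dwork}. Our contribution is only the combination of these ideas into a shorter proof. None of the cited results is used in that proof.

Section 2 contains the setting, the theorem and its proof. In Section 3, we read the condition for equality off the proof and give two examples. Section 4 comments on other coding scenarios.

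\section{Problem Formulation and Results}
We first fix the notation. Random variables are written in upper case and their values in lower case. All alphabets are finite, and source letters of probability zero are discarded.

The source symbol $X$ has distribution $p(x)$, and the side information $Y$ is the output of a channel $p(y|x)$. An encoder of rate $\log M$ is a conditional distribution $p(z|x)$ on $\{1,\ldots,M\}$. It does not observe $Y$, so that
\begin{equation}
p(x,y,z)=p(x)\,p(z|x)\,p(y|x).
\label{markov}
\end{equation}
A deterministic encoder $Z=f(X)$ is a special case, and its cells are the sets $A_z=f^{-1}(z)$. We write $p(x|y,z)$ for the posterior distribution of $X$, and set it to zero when $p(y,z)=0$.

For $Q(t)=t^{1-\alpha}$ with $\alpha>1$, the generalized mutual information between the source and the decoder's observations is
\begin{align}
I^Q(X;Y,Z)&=\sum_{x,y,z}p(x,y,z)\,Q\left(\frac{p(y,z)}{p(y,z|x)}\right)\nonumber\\
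&=\sum_{x,y,z}p(x,y,z)\left[\frac{p(x|y,z)}{p(x)}\right]^{\alpha-1}.
\label{info}
\end{align}
Triples of probability zero contribute zero, and the second equality is Bayes' rule. The generalized capacity is
\[
C^Q=\sup I^Q(X;Y,Z),
\]
where $p(x)$, $p(y|x)$ and $M$ are fixed and the encoder varies. We allow randomized encoders in the supremum, so an upper bound on $C^Q$ also holds for the deterministic encoders of \cite{RM}.

The interest in $C^Q$ comes from the data processing theorem of \cite{ZZ}. Every reconstruction $\hat X=g(Z,Y)$ satisfies $I^Q(X;\hat X)\le C^Q$, and this limits how small its distortion can be.

\subsection{The upper bound on the generalized capacity}
Our only tool is H\"older's inequality: for nonnegative random variables $U,V$ on a finite probability space and $1<\alpha<2$,
\begin{equation}
\E\left[UV^{\alpha-1}\right]\le\left(\E\, U^{\frac{1}{2-\alpha}}\right)^{2-\alpha}(\E V)^{\alpha-1}.
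\label{holder}
\end{equation}
Its standard proof is recalled in Appendix A.

\begin{theorem}[Reani and Merhav \cite{RM}]
\label{main}
Let $Q(t)=t^{1-\alpha}$ with $1<\alpha<2$. For every source $p(x)$ and channel $p(y|x)$ on finite alphabets, and every integer $M\ge1$,
\begin{equation}
C^Q\le M^{\alpha-1}\sum_y\left(\sum_x p(x)\,p(y|x)^{\frac{1}{2-\alpha}}\right)^{2-\alpha}.
\label{bound}
\end{equation}
\end{theorem}

\begin{proof}
Fix an encoder, and let $\E$ denote expectation over $(X,Z)$ under its unconditional distribution $p(x)p(z|x)$. For each fixed letter $y$, the ratio $L_y=p(X|y,Z)/p(X)$ satisfies
\begin{equation}
\E L_y=\sum_{z=1}^M\sum_x p(z|x)\,p(x|y,z)\le M,
\label{count}
\end{equation}
because $p(z|x)\le1$ and $\sum_x p(x|y,z)\le1$. By (\ref{markov}), (\ref{info}) and H\"older's inequality,
\begin{equation}
I^Q(X;Y,Z)=\sum_y\E\left[p(y|X)\,L_y^{\alpha-1}\right]
\le\sum_y\left(\E\,p(y|X)^{\frac{1}{2-\alpha}}\right)^{2-\alpha}M^{\alpha-1}.
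\label{step}
\end{equation}
This is the right-hand side of (\ref{bound}), and the encoder was arbitrary.
\end{proof}

\subsection{Comparison with the original proof}
Put $r=1/(2-\alpha)$. For a deterministic encoder, the proof in \cite{RM} rewrites $I^Q(X;Y,Z)$ cell by cell, introduces two auxiliary vectors for each pair $(y,z)$, and establishes the chain
\begin{align*}
I^Q(X;Y,Z)&\le\sum_y\sum_z\Bigl(\sum_{x\in A_z}p(x)\,p(y|x)^r\Bigr)^{1/r}
&&\text{(H\"older)}\\
&\le M^{\alpha-1}\sum_y\Bigl(\sum_x p(x)\,p(y|x)^r\Bigr)^{1/r}
&&\text{(Jensen).}
\end{align*}
There, the cells are added after each has been raised to the power $1/r$, which is why a concavity argument is needed. In (\ref{count}), they are added before any power is taken, and the sum is just a count. Indeed, for a deterministic encoder, $\E L_y$ equals the number of codewords $z$ with $p(y,z)>0$. The shorter proof does not produce the encoder-dependent expression in the middle of the chain, which is not part of the theorem.

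\section{Applications}
This section is not needed for the proof of Theorem \ref{main}. Throughout, $1<\alpha<2$ and $r=1/(2-\alpha)$.

Letters $y$ with $p(y)=0$ contribute nothing to either side of (\ref{step}). For any other $y$, the two contributions agree if and only if $\E L_y=M$ and H\"older's inequality is tight. By Appendix A, the latter means that $L_y$ is proportional to $p(y|X)^r$ almost surely. Hence, an encoder attains the right-hand side of (\ref{bound}) if and only if
\begin{equation}
p(x|y,z)=M\,\frac{p(x)\,p(y|x)^r}{\sum_{x'}p(x')\,p(y|x')^r}
\quad\text{whenever } p(x,z)>0 \text{ and } p(y)>0.
\label{equality}
\end{equation}

In both examples below, $X$ is uniform on the integers modulo $K$ and $Y=X+N \bmod K$, where $N$ is independent of $X$.

\subsubsection*{Example 1}
Let $N$ be uniform on $\{0,\ldots,l-1\}$, $l\le K$, as in \cite[Example 2]{RM}. Assume that $M$ divides both $l$ and $K$, and take $f(x)=1+(x\bmod M)$. Each $y$ is compatible with $l$ cyclically consecutive source letters, of which exactly $l/M$ lie in each cell. For $z=f(x)$, both sides of (\ref{equality}) therefore equal $M/l$ if $p(y|x)>0$, and both vanish otherwise. Thus the bound is attained, and $C^Q=(KM/l)^{\alpha-1}$.

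\subsubsection*{Example 2}
This example shows that the one inequality we have kept is itself a consequence of the theorem. Let $M=1$, and let $N$ have positive probabilities $w_k$. After cancelling $K^{\alpha-1}$, the bound (\ref{bound}) reads $\sum_k w_k^\alpha\le(\sum_k w_k^r)^{2-\alpha}$. By homogeneity, for all positive numbers $w_k$,
\[
\sum_k m_kw_k^\alpha\le\Bigl(\sum_k m_kw_k^r\Bigr)^{2-\alpha}\Bigl(\sum_k m_kw_k\Bigr)^{\alpha-1}
\]
holds with unit weights $m_k=1$. Since $K$ is arbitrary, repeating entries gives all positive integer weights. Scaling and continuity then give all positive real weights. Given $a_k,b_k>0$, choose $w_k=(a_k/b_k)^{1/(r-1)}$ and $m_k=b_k/w_k$. The result is
\[
\sum_k a_k^{2-\alpha}b_k^{\alpha-1}\le\Bigl(\sum_k a_k\Bigr)^{2-\alpha}\Bigl(\sum_k b_k\Bigr)^{\alpha-1},
\]
which is H\"older's inequality for finite sums.

\section{Future Directions}
The rate constraint enters the proof only through (\ref{count}), so other scenarios can be approached by estimating the same mean. One scenario proposed in \cite{RM} sends $Z$ over a noisy link $v(z'|z)$, whose output $Z'$ depends on $(X,Y)$ only through $Z$. Since $p(z'|x)\le\max_z v(z'|z)$, the proof bounds $I^Q(X;Y,Z')$ by the right-hand side of (\ref{bound}) with $M$ replaced by $\sum_{z'}\max_z v(z'|z)$. We do not claim that this is tight. Variable-rate coding, also proposed in \cite{RM}, is not addressed here.

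\section*{Appendix A - Proof of Eq.~(\ref{holder})}
\begin{proof}
Let $r=1/(2-\alpha)$. If $\E U^r=0$ or $\E V=0$, both sides vanish. Otherwise, put $A=U^r/\E U^r$ and $B=V/\E V$. The weighted arithmetic-geometric mean inequality gives
\[
A^{2-\alpha}B^{\alpha-1}\le(2-\alpha)A+(\alpha-1)B,
\]
with equality exactly where $A=B$. The right-hand side has mean $1$, so taking expectations yields (\ref{holder}). In this case, equality holds if and only if $A=B$ almost surely.
\end{proof}

\end{document}
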